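Claude

*Autonomous unpublished manuscript*

COMPUTER SCIENCE

# A Polynomial Covering Method for Reverse Convex Integer Problems in Fixed Dimension

Covering methods, which go back to [1], establish global optimality by covering the search domain with sets on which the record cannot be improved. Evtushenko and Posypkin [2] extended them to problems with functional constraints and integer variables. On an example with a reverse convex constraint, they found that integrality shortened the computation, and they suggested imposing it on purpose in continuous problems. Their bound on the number of steps, however, is a power of the size of the domain rather than of its logarithm. In fixed dimension, polynomial algorithms are known for linear [3] and convex [4] integer problems. They are also known for one reverse convex constraint on a polytope, because the integer hull then has few vertices [5–7]. For several such constraints, the closest result known to us is that of Hildebrand and Göß [8]. It requires a fixed number of nonlinear constraints whose boundaries meet along a given collection of hyperplanes.

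Both restrictions are removed below. For a fixed number of variables, we minimize a quasiconcave function exactly and in polynomial time over the integer points of a rational polytope, subject to any number of reverse convex constraints. The functions are accessed only by evaluation at integer points. They may also be maxima of jointly quasiconcave functions over a fixed total number of further bounded integer variables, provided that these maxima can be evaluated. This extends the bounded form of Kannan's theorem on $\forall\exists$ sentences [9, 10] from polyhedra to convex semialgebraic sets. For Lipschitz problems of the same type with continuous variables, the suggestion of [2] then gives an $\epsilon,\delta$-optimal solution at a cost polynomial in $\log(1/\epsilon)$ and $\log(1/\delta)$.

Let $H\ge2$ be an integer, and let
$$P=\{x\in\mathbb R^n:\langle a_i,x\rangle\le b_i,\ i=1,\dots,q\}\subseteq[-H,H]^n,$$
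where the $b_i$ and the entries of the $a_i$ are integers of absolute value at most $H$. For $j=0,\dots,m$, let $k_j\ge0$ and $Y_j=\mathbb Z^{k_j}\cap[-H,H]^{k_j}$. Put $k=k_0+\dots+k_m$.

We are given a function $f(x,y)$ on $P\times[-H,H]^{k_0}$ and functions $g^j(x,y)$ on $P\times[-H,H]^{k_j}$, $j=1,\dots,m$. All of them are quasiconcave in $(x,y)$; that is, their upper level sets are convex. Define
$$F(x)=\max_{y\in Y_0}f(x,y),\qquad G^j(x)=\max_{y\in Y_j}g^j(x,y).$$
The problem is to find
$$F_*=\min_{x\in X}F(x),\qquad X=\{x\in P\cap\mathbb Z^n:G^j(x)\le0,\ j=1,\dots,m\}. \tag{1}$$
For $k=0$, each constraint removes an arbitrary convex set from $P$, and (1) is the usual reverse convex integer problem.

An *evaluation* at an infeasible point $x\in P\cap\mathbb Z^n$ returns some $j\ge1$ and $y\in Y_j$ with $g^j(x,y)>0$. At a feasible point, it returns $j=0$ and a maximizer $y\in Y_0$ of $f(x,\cdot)$. The values of $F$ at evaluated feasible points can be compared. Evaluations and comparisons are counted as single operations.

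**Theorem 1.** *For fixed $n$ and $k$, there is a deterministic algorithm that finds an exact solution of problem* (1)*, or shows that $X$ is empty, in time polynomial in $m$, $q$, and $\log H$.*

We derive this from a statement about coverings in which no functions appear. Consider an *oracle* that, when called at $x\in P\cap\mathbb Z^n$, returns a *label* $j\in\{0,\dots,m\}$ and a vector $y\in Y_j$. Its answers are otherwise arbitrary. Let $A_j\subset\mathbb R^{n+k_j}$ be the convex hull of the pairs $(x,y)$ obtained so far with label $j$. The sets
$$S_j=\{x\in\mathbb Z^n:(x,y)\in A_j\text{ for some }y\in\mathbb Z^{k_j}\}$$
grow as calls are made, and their points are said to be *covered*. The covering condition is
$$P\cap\mathbb Z^n\subseteq\bigcup_{j=0}^mS_j. \tag{2}$$

**Theorem 2.** *For fixed $n$ and $k$, there is a deterministic algorithm that achieves* (2) *for every oracle in time polynomial in $m$, $q$, and $\log H$. For $k=0$, it makes $O\big((m+q)^{n(n+1)}(\log H)^{n(n+2)}\big)$ calls.*

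*Proof of Theorem 1 from Theorem 2.* Use the evaluation as the oracle, and let $x_r$ be the best feasible point evaluated. By quasiconcavity, $g^j>0$ on $A_j$ for $j\ge1$, so $S_j$ contains no feasible point. Condition (2) therefore gives $X\subseteq S_0$. If no feasible point was evaluated, then $S_0$, and hence $X$, is empty. Otherwise $f\ge F(x_r)$ on $A_0$, so $F\ge F(x_r)$ on $S_0$. ∎

In what follows, distances are measured in the maximum norm, and $Q$ is the cube $[-1,1]^d$ of the appropriate dimension. The letter $c$ denotes constants, not always the same, that depend only on the fixed dimensions. The width of a nonempty compact set $Z$ along $w$ is
$$\operatorname{wd}(Z,w)=\max_{z\in Z}\langle w,z\rangle-\min_{z\in Z}\langle w,z\rangle.$$
A nonzero integer vector is *primitive* if its entries have no common divisor greater than 1. We use four standard facts in fixed dimension $d$; see [3, 11, 12].

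1. (Flatness theorem.) There is an integer $\omega_d\ge1$ such that every nonempty compact convex set $Z\subset\mathbb R^d$ without integer points satisfies $\operatorname{wd}(Z,w)\le\omega_d$ for some primitive $w$.

2. In polynomial time, one can find an integer point of a rational polyhedron or show that there is none. One can also pass in polynomial time between the vertices and the inequalities of a polytope.

3. The convex hull of integer points of $[-H,H]^d$ is defined by integer inequalities with coefficients at most $H^c$ in absolute value. Hence there is a number $\eta=H^{-c}$ such that any integer point outside such a hull is at a distance greater than $\eta$ from it. We take $\eta\le1/(nH)$, valid for all $d\le n+k$.

4. A primitive vector with entries bounded by $H^c$ is the first row of a unimodular matrix $V$ that can be found in polynomial time. The entries of $V$ and $V^{-1}$ are again bounded by $H^c$.

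We first treat the case $k=0$, in which $S_j=A_j\cap\mathbb Z^n$. Given the current hulls, let $\psi_1,\dots,\psi_p$, where $p\le q+m+1$, be the functions
$$\frac{b_i+1-\langle a_i,x\rangle}{nH}\quad(i=1,\dots,q),\qquad \operatorname{dist}(x,A_j)\quad(A_j\ne\emptyset). \tag{3}$$
They are convex and have Lipschitz constant 1. An integer point is an uncovered point of $P$ if and only if all the $\psi_i$ are positive at it. Their values at such a point lie in $[\eta,2H]$.

Let $T$ consist of the numbers $\eta(3/2)^l$, $l=0,1,\dots$, that do not exceed $3H$. Then $|T|=O(\log H)$. For $I\subseteq\{1,\dots,p\}$ and $t\in T^I$, define the rational polytope
$$D(I,t)=\{z\in HQ:\psi_i(z)\le t_i,\ i\in I\}.$$

The next lemma shows that, once a lattice has been covered, the uncovered points of the lattice of half the step lie on few hyperplanes. The reflection in its proof was used in [5–7] with linear functions to count the vertices of integer hulls. Here it is applied to the nonlinear functions (3) and to two consecutive lattices.

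**Lemma 1.** *Let $h$ be a positive integer, and suppose that all points of $P\cap2h\mathbb Z^n$ are covered. Then every uncovered point $x\in P\cap h\mathbb Z^n$ belongs to a polytope $D(I,t)$ with $|I|\le2n$ such that*
$$\operatorname{wd}(D(I,t),w)+\eta\|w\|_1\le2h\omega_n \tag{4}$$
*for some primitive $w$.*

*Proof.* For each $i$, choose $t_i\in T$ with $\psi_i(x)\le t_i<\frac32\psi_i(x)$. Let $D=D(\{1,\dots,p\},t)$, so that $x\in D$.

We claim that $D+\frac\eta2Q$ contains no point $z$ of $2h\mathbb Z^n$. Such a point would satisfy
$$\psi_i(z)\le t_i+\eta/2<2\psi_i(x)\quad\text{for all }i.$$
The point $z'=2x-z$ also belongs to $2h\mathbb Z^n$, and convexity gives
$$\psi_i(z')\ge2\psi_i(x)-\psi_i(z)>0\quad\text{for all }i.$$
Thus $z'$ would be an uncovered point of $P$, contrary to the hypothesis.

Applying the flatness theorem to $D+\frac\eta2Q$ and the lattice $2h\mathbb Z^n$, we obtain (4) with $D$ in place of $D(I,t)$.

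It remains to reduce the number of indices. Let $\beta=\max_{z\in D}\langle w,z\rangle$. The $p$ convex sets $D(\{i\},t_i)$ and the open half-space $\langle w,z\rangle>\beta$ have no common point. By Helly's theorem, at most $n+1$ of these sets already have no common point. The half-space is among them because $D\ne\emptyset$. Hence at most $n$ indices suffice to enforce $\langle w,z\rangle\le\beta$. The same argument applies to the minimum. The union $I$ of the two index sets satisfies $\operatorname{wd}(D(I,t),w)=\operatorname{wd}(D,w)$. ∎

**Algorithm SCALE**

Input parameters: the polytope $P$, the bound $H$, and an oracle with $k=0$.

Output parameters: hulls $A_0,\dots,A_m$ satisfying (2).

Internal variables: the lattice step $h$ and a list $\mathcal L$ of hyperplanes.

**Step 1.** If $0\in P$, call the oracle at $0$. If $n=0$, stop. Otherwise, let $h$ be the least power of two greater than $H$.

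**Step 2.** If $h=1$, stop. Otherwise, halve $h$, empty $\mathcal L$, and form the functions (3) from the current hulls.

**Step 3.** For each $I$ with $|I|\le2n$ and each $t\in T^I$ such that $D(I,t)\ne\emptyset$, look for a primitive $w$ satisfying (4). If one is found, add to $\mathcal L$ all hyperplanes $\langle w,x\rangle=\beta$ with $\beta\in h\mathbb Z$ that meet $D(I,t)$.

**Step 4.** For each hyperplane in $\mathcal L$, run SCALE in dimension $n-1$ on the corresponding section of $P$. Add the answers received to the hulls $A_j$, and go to **Step 2**.

In Step 4, the integer points of a hyperplane are written as $x=V^{-1}(\beta,u)$ with $u\in\mathbb Z^{n-1}$, where $V$ is unimodular with first row $w$. The recursive run uses the coordinates $u$ and builds its own hulls. In the original coordinates, these hulls are contained in the $A_j$.

*Proof of Theorem 2 for $k=0$.* We use induction on $n$; the case $n=0$ is trivial.

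Whenever Step 2 begins, all points of $P\cap h\mathbb Z^n$ are covered. Initially this holds because the origin is the only possible such point. After $h$ is halved, Lemma 1 places every uncovered point of $P\cap h\mathbb Z^n$ on a hyperplane of $\mathcal L$. Step 4 covers it by the induction hypothesis. At $h=1$ we obtain (2).

There are $O(\log H)$ values of $h$. For each of them there are $O(((m+q)\log H)^{2n})$ pairs $(I,t)$, and each pair contributes at most $2\omega_n+1$ hyperplanes. By (4), $\|w\|_1\le H^c$. Fact 4 then shows that each section is given by $q$ inequalities and satisfies our assumptions with $H$ replaced by $H^c$. None of these bounds depends on the number of vertices of the current hulls. Passing from dimension $n-1$ to dimension $n$ therefore multiplies the number of calls by
$$O\big((m+q)^{2n}(\log H)^{2n+1}\big),$$
which gives the stated estimate.

In particular, the hulls always have polynomially many vertices, so the polytopes $D(I,t)$ can be computed in polynomial time. Given their vertices, (4) is a system of linear inequalities in $w$. A nonzero integer solution is found by fact 2, with the $2n$ cases $\pm w^i\ge1$ tried in turn. Dividing by the greatest common divisor makes it primitive. ∎

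We now turn to $k>0$. Following the idea of Kannan [9], we remove the variables $y$ one at a time by slicing along directions of small width. In our setting, these directions have to be discovered from the answers of the oracle.

Renumber the labels so that $r=k_0$ is the largest of the $k_j$, and let $\nu$ be the number of labels with $k_j=r$. We use lexicographic induction on $(r,\nu)$. The assertion is proved for every fixed $n$ and every fixed list of nonzero $k_j$. This suffices, since a given $k$ admits only finitely many such lists. The case $r=0$ has just been settled.

Put $\kappa=8r\omega_r$, and write $A_0(x)=\{y:(x,y)\in A_0\}$. Let $w\in\mathbb Z^r$ be primitive, with entries bounded by $H^c$, and let $V$ be the matrix from fact 4.

**TEST$(w)$ Rule.** Run the covering algorithm on the following auxiliary problem. Its polytope consists of the pairs $(x,t)$ with $x\in P$ and $|t|\le H\|w\|_1+1$. To answer a call at $(x,t)$, call the original oracle at $x$, obtaining $(j,y)$. If $j\ne0$, return $(j,y)$. If $j=0$, put $s=\langle w,y\rangle-t$ and return

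- the new label "$-$", with no vector, if $s\le0$;
- the new label "$+$", with no vector, if $s\ge\kappa+1$;
- the new label $[s]$, with the vector $y'$ formed by the last $r-1$ entries of $Vy$, if $1\le s\le\kappa$.

In the auxiliary problem, one label of dimension $r$ is replaced by $\kappa$ labels of dimension $r-1$ and two of dimension zero. The numbers $n$, $q$, and $H$ become $n+1$, $q+2$, and $H^c$. By the induction hypothesis, TEST$(w)$ takes polynomial time, with a bound that does not depend on earlier calls.

**Lemma 2.** *After* TEST$(w)$*, every uncovered point $x\in P\cap\mathbb Z^n$ satisfies $A_0(x)\ne\emptyset$ and $\operatorname{wd}(A_0(x),w)\ge\kappa$.*

*Proof.* Let $t$ be any integer in the allowed range. The pair $(x,t)$ is covered in the auxiliary problem. It cannot be covered by an old label $j\ne0$, since $x$ would then belong to $S_j$.

Suppose that it is covered by a label $[s]$. Then some integer point $(x,t,y')$ is a convex combination of points $(x_i,t_i,y_i')$ with $(x_i,y_i)\in A_0$ and $Vy_i=(t_i+s,y_i')$. The same combination of the $(x_i,y_i)$ is $(x,V^{-1}(t+s,y'))$. This is an integer point of $A_0$, so $x\in S_0$, a contradiction.

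Thus $(x,t)$ is covered by "$-$" or by "$+$". Taking convex combinations in the same way gives a real vector $y\in A_0(x)$. It satisfies $\langle w,y\rangle\le t$ in the first case and $\langle w,y\rangle\ge t+\kappa+1$ in the second. In particular, $A_0(x)\ne\emptyset$.

Let $\mu$ be the minimum of $\langle w,y\rangle$ on $A_0(x)$, and take $t=\lceil\mu\rceil-1$, which is in the allowed range. The first case is impossible because $t<\mu$. The second gives $\langle w,y\rangle\ge\mu+\kappa$. ∎

One direction will serve a whole class of points $x$. Let $B$ be the convex hull of polynomially many integer points of $P$. Describe it by integer inequalities as in fact 3. Put two integer points of $B$ in the same *class* if, for every inequality, their slacks are both zero or lie in the same interval $[2^l,2^{l+1})$. For $x$ and $z$ in one class, all slacks of $2x-z$ are nonnegative, so
$$2x-z\in B. \tag{5}$$

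Different classes lie in different cells of the arrangement of the hyperplanes on which a slack equals $2^l-\frac12$. There are polynomially many such hyperplanes and hence, for fixed $n$, polynomially many classes. A representative of each class is found in polynomial time by adding the hyperplanes one at a time and using fact 2 to discard the cells without integer points of $B$.

**Algorithm FLAT**

Input parameters: the polytope $P$, the bound $H$, and an oracle with $r\ge1$.

Output parameters: hulls $A_0,\dots,A_m$ satisfying (2).

**Step 1.** Run the covering algorithm with $k_0$ replaced by zero. The vectors returned with label $0$ are ignored by this run but are stored in $A_0$. Let $B$ be the projection of $A_0$ onto $\mathbb R^n$ at the end of the run. Divide $B\cap\mathbb Z^n$ into classes.

**Step 2.** If all classes have been processed, stop. Otherwise, take a representative $z$ of the next class.

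**Step 3.** Look for a primitive $w\in\mathbb Z^r$ such that
$$W(w):=\operatorname{wd}(A_0(z),w)+2\eta\|w\|_1\le2\omega_r. \tag{6}$$
If there is none, go to **Step 2**.

**Step 4.** Perform TEST$(w)$. If now $\operatorname{wd}(A_0(z),w)<\kappa/2$, go to **Step 2**. Otherwise, go to **Step 3**.

*Proof of Theorem 2 for $k>0$.* Step 1 takes polynomial time by the induction hypothesis. After it, every integer point of $P$ outside $B$ is covered by a label $j\ne0$.

Let $x$ belong to the class of $z$. By (5), the set $A_0(2x-z)$ is nonempty, and convexity gives
$$A_0(x)\supseteq\tfrac12A_0(z)+\tfrac12A_0(2x-z).$$
The roles of $x$ and $z$ can be exchanged. Hence, at every moment after Step 1 and for every $w$,
$$\tfrac12\operatorname{wd}(A_0(z),w)\le\operatorname{wd}(A_0(x),w)\le2\operatorname{wd}(A_0(z),w). \tag{7}$$

Suppose that the class is left at Step 3. By (7), the width of $A_0(x)+\eta Q$ along any primitive $w$ is at least $W(w)/2>\omega_r$. By the flatness theorem, this set contains an integer point $y$. Then $(x,y)$ is within distance $\eta$ of $A_0$, and fact 3 gives $(x,y)\in A_0$. Thus $x$ is covered.

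Suppose that the class is left at Step 4. Then (7) gives $\operatorname{wd}(A_0(x),w)<\kappa$, and $x$ is covered by Lemma 2. Consequently, (2) holds when the algorithm stops.

It remains to bound the number of returns from Step 4 to Step 3. The function $W$ is the support function of the centrally symmetric convex body
$$\Delta=A_0(z)-A_0(z)+2\eta Q,\qquad 2\eta Q\subseteq\Delta\subseteq(2H+2)Q.$$
Let $\Delta\subseteq\Delta'$ be this body before and after a test that leads to a return. Their support functions satisfy
$$W'(w)\ge\kappa/2=4r\omega_r\ge2rW(w).$$

Let $\sigma$ be the $(r-1)$-dimensional volume of the section of $\Delta$ by the hyperplane $\langle w,y\rangle=0$, with $\sigma=1$ if $r=1$. By Brunn's theorem, no parallel section of $\Delta$ is larger. The body $\Delta'$ contains a double cone over this section whose apexes maximize and minimize $\langle w,y\rangle$ on $\Delta'$. Therefore
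$$\operatorname{vol}\Delta\le\frac{2\sigma W(w)}{\|w\|_2},\qquad \operatorname{vol}\Delta'\ge\frac{2\sigma W'(w)}{r\|w\|_2}\ge2\operatorname{vol}\Delta.$$
So there are $O(\log H)$ returns for each class.

Inequality (6) implies $\|w\|_1\le H^c$, as TEST requires, and it is solved in the same way as (4). The algorithm thus performs polynomially many tests, and its total running time is polynomial. ∎

Theorem 2 also decides sentences with one alternation of integer quantifiers. The following statement is due to Kannan [9] when $K$ is a polytope; see also [10].

**Corollary.** *Let $n$ and $k$ be fixed. Let $K\subseteq[-H,H]^{n+k}$ be a convex set given by a Boolean combination of polynomial inequalities with integer coefficients, the degrees being written in unary. Then the sentence*
$$\forall x\in P\cap\mathbb Z^n\quad\exists y\in\mathbb Z^k:\quad(x,y)\in K$$
*can be decided in polynomial time. If it is false, a counterexample $x$ is found.*

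*Proof.* Khachiyan and Porkolab [4] proved that, in fixed dimension, one can find an integer point of a convex semialgebraic set, or show that there is none, in polynomial time. Apply their algorithm to $\{y:(x,y)\in K\}$ as an oracle with a single label. If some call finds no point, that $x$ is a counterexample. Otherwise $A_0\subseteq K$, and (2) proves the sentence. ∎

Now suppose that only the variables $x^i$ with $i\in J$ must be integers; the set $J$ may be empty. Let $P$ be a parallelepiped with integer vertices and edges parallel to the axes. Any other linear constraints are included among the $g^j$. In the manner of [2], define
$$X^\delta=\{x\in P:x^i\in\mathbb Z\ (i\in J),\ G^j(x)\le\delta\ (j=1,\dots,m)\},\qquad F_*^\delta=\min_{x\in X^\delta}F(x),$$
with $F_*^\delta=+\infty$ if $X^\delta$ is empty.

**Theorem 3.** *Let $n$ and $k$ be fixed, and let $\epsilon,\delta\in(0,1]$. Suppose that the quasiconcave functions $f$ and $g^j$ satisfy the Lipschitz condition in $x$ with a known constant $\ell\ge1$. Suppose also that evaluations for the constraints $G^j\le\delta$ are available at rational points. Then, in time polynomial in $m$, $\log H$, $\log(\ell/\epsilon)$, and $\log(\ell/\delta)$, one can either show that $X^0$ is empty or find a point $x_r\in X^\delta$ with*
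$$F_*^\delta\le F(x_r)\le F_*^0+\epsilon. \tag{8}$$

*Proof.* Put $M=\lceil\ell/\min(\epsilon,\delta)\rceil$, and require the continuous variables to be multiples of $1/M$. After rescaling, we obtain problem (1) with the constraints $G^j-\delta\le0$ and with $HM$ in place of $H$; the sets $Y_j$ are kept unchanged. Solve it by the algorithm of Theorem 1.

The functions $F$ and $G^j$ have Lipschitz constant $\ell$. If $X^0\ne\emptyset$, round down the continuous coordinates of a minimizer to multiples of $1/M$. The resulting point lies in $X^\delta$, and its value is at most $F_*^0+\epsilon$. Hence the discrete problem can be infeasible only if $X^0$ is empty, and any optimal solution of it satisfies (8). ∎

No constraint qualification is used here, so the global minimum may be attained at an isolated feasible point.

The next theorem describes the limits of these results.

**Theorem 4.** *The following three assertions hold.*

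1. *Let $n\ge2$, $k=0$, and $m=1$. There are simplices $P$, with $H$ arbitrarily large, on which any deterministic algorithm for* (1) *needs $\Omega((\log H)^{n-1})$ evaluations in the worst case.*

2. *Let $n\ge2$ and $k$ be fixed, and replace $P$ by an arbitrary known convex set $C\subseteq[-H,H]^n$. Then $O\big(H^{n(n-1)/(n+1)}((m+1)\log H)^c\big)$ evaluations suffice. If $C$ is the Euclidean ball of radius $H$, any deterministic algorithm needs $\Omega(H^{n(n-1)/(n+1)})$ evaluations in the worst case, even for $k=0$ and $m=1$.*

3. *If $k$ is part of the input, deciding whether $X\ne\emptyset$ is NP-hard, even for $n=1$ and explicitly given concave piecewise linear functions $g^j$.*

*Proof.* For the lower bounds, let $Z$ be the set of integer points of the domain, and let $g^1$ be the indicator function of $\operatorname{conv}Z$. Then $X$ is empty. Suppose that an algorithm does not evaluate some vertex $v$ of $\operatorname{conv}Z$. It receives the same answers for the indicator function of $\operatorname{conv}(Z\setminus\{v\})$, for which $v$ is feasible. Hence every vertex must be evaluated. There are rational simplices of encoding length at most $L$ whose integer hulls have $\Omega(L^{n-1})$ vertices [13], and for them one can take $\log H=O(L)$. The integer hull of the ball has $\Omega(H^{n(n-1)/(n+1)})$ vertices [14].

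For the upper bound in assertion 2, we use another result of [14]: a $d$-dimensional lattice polytope in $\mathbb R^d$ of volume $v$ has $O(v^{(d-1)/(d+1)})$ flags of faces. Apply it to $\operatorname{conv}(C\cap\mathbb Z^n)$, after an injective coordinate projection if this polytope is not full-dimensional. Triangulate the polytope recursively, coning each face from one of its vertices. This gives at most one lattice simplex per flag. It remains to apply Theorem 1 to each simplex, using fact 3.

For assertion 3, we use the NP-complete problem of simultaneous incongruences [15, problem AN2]. Given positive integers $\alpha_j\le\beta_j$, it asks for an integer $x$ with $x\not\equiv\alpha_j\pmod{\beta_j}$ for all $j$. This is the feasibility problem for (1) with $H=2\prod_j\beta_j$, $P=[0,H]$, $k_j=1$, and
$$g^j(x,y)=\tfrac12-|x-\alpha_j-\beta_jy|.\qquad∎$$

The test problem of [2] has a linear objective function, one reverse convex constraint, and one convex constraint. Its integer version therefore belongs to the class in assertion 2.

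We end with a simple example, of a type due to Jeroslow [16], showing that the hulls $A_j$ cannot be replaced by the parallelepipeds of [2]. Let $n\ge2$, $P=[-H,H]^n$, $s(x)=x^1+\dots+x^n$, and
$$g^1(x)=3s(x)-2,\qquad g^2(x)=1-3s(x).$$
There are no feasible integer points. Suppose that a parallelepiped with edges parallel to the axes contains two distinct integer points with $s=0$. It also contains their coordinatewise maximum, at which $s\ge1$, and hence a real point with $s=\frac12$. Both constraints hold at that point, so no minorant of $\max(g^1,g^2)$ is positive throughout the parallelepiped. A covering by parallelepipeds discarded in this way must therefore have $\Omega(H^{n-1})$ members. By Theorem 2, a number of calls polynomial in $\log H$ produces two hulls that cover all the integer points.

The degrees of the polynomials obtained here grow rapidly with $n$ and $k$. The results are thus complexity bounds, and no claim is made about the practical speed of the algorithms.
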